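# Restoring Invertibility in Production Function Estimation: Lags, Shocks, and Unobserved States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proxy variable approach to production function estimation requires productivity to be a function of observables. I ask when lags make this true even though demand and rivals are unobserved. The answer turns on the number of new shocks per period. In analytic models with any finite number of state variables and non-repeating prices, and for almost every polynomial perturbation of demand, the observed history reveals productivity exactly whenever the firm's decisions fall in the singular part of their conditional distribution. If observed states have densities, this happens in every sufficiently long spell with fewer shocks than observables. Singular periods can be detected from the data, and the usual moment condition is exact after them for any law of motion. With as many shocks as observables, and under stationarity, smoothness, and nondegeneracy conditions, the infinite history reveals the state if and only if a Lyapunov exponent is nonpositive.

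## 1 Introduction

Firms know their productivity when they choose inputs, and output is recorded with noise. Olley & Pakes (1996), Levinsohn & Petrin (2003), and Ackerberg, Caves & Frazer (2015) (henceforth OP, LP, and ACF) handle both problems by assuming *invertibility*: productivity is a function of observables. The usual justification is that productivity is the only unobserved state variable.

Doraszelski & Li (2025a) (henceforth DL) argue that this justification fails under imperfect competition, where decisions also reflect unobserved demand, rivals, and conduct. They reject invertibility by showing that lagged observables help predict output. They then bound the error in a suitably implemented moment condition by a multiple of the variance of the unpredicted part of productivity. They remark that richer regressors might send this variance to zero, but give no conditions under which they do.

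Their test raises a question. If lags carry information about productivity, can they carry all of it? Counting states suggests they cannot, as an oligopolist faces many unobserved states and makes few observed decisions. Yet each additional period supplies one equation per observable and adds only one unknown per new shock. This paper makes three contributions that build on this observation.

First, I give an observable sufficient condition for invertibility. Call a period *singular* if the firm's decisions fall in the singular part of their distribution given the rest of the observed history. Theorem 1 shows that the history reveals productivity exactly in singular periods. It holds in analytic models with non-repeating prices, for almost every polynomial perturbation of the demand curve of a profit-maximizing firm. It also holds for almost every such perturbation of the decision rules. The number of state variables is any finite number, and the number of shocks may be random and unobserved. If observed states have densities, an occasional spell with fewer shocks than observables produces a singular period within an explicit number of periods.

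Second, I draw out the consequences for estimation. Where Theorem 1 applies, the OP/LP/ACF moment condition is exact for firms whose previous period was singular. The law of motion can be nonlinear and the output disturbance need only be mean independent. Selecting these firms causes no selection bias, and counting neighbors finds them consistently. In the Monte Carlo design that DL use to illustrate a failure of invertibility, one lag restores invertibility in closed form if the output price is observed. The moment condition then identifies the production function among all continuous functions of at most linear growth.

Third, I treat the case with as many shocks as observables, in which the data have a density and no period is singular. Under stationarity, smoothness, and nondegeneracy conditions, Theorem 2 shows that the infinite history reveals the state if and only if a Lyapunov exponent is nonpositive. The exponent measures how fast a mistake about the initial state grows when shocks are backed out recursively. Firm fixed effects have exponent zero, whereas strong feedback from output to future demand can make it positive.

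In sum, many unobserved states are compatible with invertibility. The results do have limits. Theorem 1 allows a null set of exceptional primitives, and I do not derive convergence rates. Moreover, lags cannot restore invertibility if productivity and the observables have a joint density given last period's state.

Section 2 sets up the model. Section 3 treats fewer shocks than observables, and Section 4 applies the result to the OP/LP/ACF procedure. Section 5 treats as many shocks as observables. Section 6 concludes.

## 2 Setup and OP/LP/ACF procedure

I suppress the firm index and write variables in logs. Output and productivity satisfy

$$q_t=f^0(k_t,v_t)+\omega_t+\varepsilon_t,\qquad \omega_t=g^0(\omega_{t-1})+\xi_t, \tag{1}$$

where capital $k_t$ is chosen in period $t-1$ and the variable input $v_t$ in period $t$. All terms have finite variance. Planned output is $q_t^*=q_t-\varepsilon_t$, and the output price is $p_t$.

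**States, shocks, and observables.** The state $s_t\in\mathbb R^d$ contains $\omega_t$ and $k_t$. It may also contain demand shifters, input prices, rivals' states, ownership, and calendar time. The observables are $x_t=(w_t,y_t)\in\mathbb R^n$. Here $w_t$ is a possibly empty subvector of $s_t$, and $y_t\in\mathbb R^m$ collects decisions. They evolve according to

$$s_0=G_{e_0}(u_0),\qquad s_t=G_{e_t}(s_{t-1},y_{t-1},u_t),\qquad y_t=H(s_t). \tag{2}$$

The unobserved regime $e_t$ takes countably many values. The shock $u_t$ has $r(e_t)$ continuously distributed components, with $r(e_0)\le d$. Discrete events such as mergers belong to the regime and do not count as shocks.

The history is $X_t=(x_0,\ldots,x_t)$, where period 0 is the first period of the window under study. It contains the inputs $(k_t,v_t)$ but not output. Write $X_t=(X_t^-,y_t)$.

**OP/LP/ACF procedure.** As in DL, I maintain $\mathrm E[\varepsilon_t|X_t]=0$ and $\mathrm E[\xi_t+\varepsilon_t|z_t]=0$, where the instruments $z_t$ include $k_t$ and $X_{t-1}$. Step 1 estimates

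$$\mathrm E[q_t|X_t]=q_t^*-\zeta_t,\qquad \zeta_t=\omega_t-\mathrm E[\omega_t|X_t].$$

Step 2 uses the moment condition

$$\mathrm E\Big[q_t-f(k_t,v_t)-g\big(\mathrm E[q_{t-1}|X_{t-1}]-f(k_{t-1},v_{t-1})\big)\,\Big|\,z_t\Big]=0. \tag{3}$$

Productivity is *revealed* on an event if $\zeta_t=0$ there. Invertibility means that it is revealed with probability one. Statements about random variables hold almost surely.

## 3 Fewer shocks than observables

**Singular periods.** A Borel set of histories is *thin* if, for every value of $X_t^-$, the values of $y_t$ that it allows have Lebesgue measure zero. Countable unions of thin sets are thin, so some thin set $\mathcal N_t$ has maximal probability. Period $t$ is *singular* on the event

$$S_t=\{X_t\in\mathcal N_t\}.$$

Up to a null event, $S_t$ is determined by the distribution of the observables. With two decisions, for example, a period is singular if they lie on a curve that the rest of the history pins down.

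**Primitives.** Singularity alone cannot imply invertibility in every model, since one decision might simply duplicate another. To show that such cases are exceptional, I embed the model in a family. Fix a number of lags $L$. Let $\psi_\alpha$ be a polynomial of degree at most $2L+3$ whose full coefficient vector $\alpha$ ranges over an open set $\mathcal A$, such as a small ball around zero. I consider two families $H(s;\alpha)$.

*Decision rules.* For a given $H^0$, set $H(s;\alpha)=H^0(s)+\psi_\alpha(s)$, with $\psi_\alpha$ taking values in $\mathbb R^m$.

*Demand.* The decisions are $y=(v,p)$. With $q^*=f^0(k,v)+\omega$ and a scalar polynomial $\psi=\psi_\alpha(q^*,p)$, they solve

$$p=P(q^*,s)+\psi,\qquad p+\ln\left(1+\frac{R(q^*,s)+\psi_q}{1-\psi_p}\right)=mc(q^*,s). \tag{4}$$

Subscripts on $\psi$ denote partial derivatives, and $f^0$, $P$, $R$, and $mc$ are given continuously differentiable functions. The first equation is residual inverse demand. The second equates marginal revenue and marginal cost, with $R$ the slope of inverse demand that the firm perceives when $\psi=0$.

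For a monopolist, $R=\partial P/\partial q^*$. For a Cournot competitor with any number of rivals, $P$ incorporates the rivals' joint response to $q^*$, and $R$ holds their quantities fixed. The demand family therefore preserves optimization and equilibrium.

**Assumption 1.**

(i) The maps $G_e$ do not depend on $\alpha$. They and $H(s;\alpha)$ are real analytic on open sets that, for each $\alpha$, contain their arguments with probability one.

(ii) Given the regimes $e=(e_0,\ldots,e_L)$, the shocks $u=(u_0,\ldots,u_L)$ have a joint density. This density and the regime probabilities depend measurably on $\alpha$.

(iii) For $\tau\ne t$, we have $y_\tau\ne y_t$ in the decision rule family and $p_\tau\ne p_t$ in the demand family.

Part (i) allows kinks and jumps that are hit with probability zero. Part (ii) allows shocks and regimes to depend on each other and on the past. In the demand family, investment may respond to $\alpha$ through this density if capital has a shock of its own. Part (iii) is natural if productivity has a continuous innovation that is passed through to price.

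**Theorem 1.** *Under Assumption 1, in either family and for Lebesgue almost every $\alpha\in\mathcal A$, productivity $\omega_t$ is revealed on $S_t$ for every $t\le L$.*

The idea is that singular histories lie on a lower-dimensional surface, which moves when the primitives change. Two explanations of the same history must agree on how it moves. They cannot agree if they place the firm at different levels of planned output, because demand can be changed at one level and left alone at the other.

The following lemma makes the first half of this argument precise. Let $Y=\{0\}\times\mathbb R^m$ be the subspace in which only the last $m$ coordinates vary.

**Lemma 1.** *Let $U$ be a countable disjoint union of open subsets of Euclidean spaces. Let $Z$ be a random element of $U$ whose law is absolutely continuous on each of them. Let $F$ be an analytic map from $U$ to a Euclidean space, and let $\mathcal T$ be the range of its derivative at $Z$.*

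*(i) Almost surely, $\mathcal T$ is a function of $F(Z)$.*

*(ii) Some thin set contains $F(Z)$ almost surely on $\{Y\not\subseteq\mathcal T\}$. Moreover, $\Pr(Y\subseteq\mathcal T,\ F(Z)\in\mathcal N)=0$ for every thin set $\mathcal N$.*

The proof of Lemma 1 is in Appendix A.

*Proof of Theorem 1.* Fix $t$. For each $e$, the history $X_t$ is an analytic function of $(\alpha,u)$ on an open set. Let $V$ be the range of $\partial X_t/\partial u$. Lemma 1(ii), applied at fixed $\alpha$, gives

$$S_t=\{Y\not\subseteq V\}. \tag{5}$$

*Step 1: two explanations of one history.* Draw $\alpha$ from a positive density on $\mathcal A$, and then draw $(e,u)$ from the model. Let $(e',u')$ be an independent draw from the conditional law of $(e,u)$ given $(\alpha,X_t)$. Primes mark objects computed from this second draw, so $X_t'=X_t$.

Apply Lemma 1(i) to the map $(\alpha,e,u)\mapsto(\alpha,X_t)$. Its derivative has the same range $\mathcal T$ at both draws. For every direction $a$ in coefficient space, $\mathcal T$ thus contains both $(a,\frac{\partial X_t}{\partial\alpha}a)$ and $(a,\frac{\partial X'_t}{\partial\alpha}a)$. The elements of $\mathcal T$ with first component zero are $\{0\}\times V$. Subtracting yields

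$$\left(\frac{\partial X_t}{\partial\alpha}-\frac{\partial X_t'}{\partial\alpha}\right)a\in V\qquad\text{for all }a. \tag{6}$$

*Step 2: separating the explanations.* Suppose $\omega_t\ne\omega_t'$. I show that the left-hand side of (6) attains every element of $Y$. A direction $a$ corresponds to adding a polynomial $\dot\psi$ to $\psi_\alpha$.

In the decision rule family, $s_t$ differs from $s_t'$. It also differs from $s_\tau$ and $s'_\tau$ for $\tau<t$, because these states generate $y_\tau\ne y_t$. A product of $2t+1$ affine functions gives a polynomial $\chi$ that is one at $s_t$ and zero at all these other points. Take $\dot\psi=c\chi$ with $c\in\mathbb R^m$. By induction on (2), the derivatives of all states up to period $t$ and all decisions before period $t$ vanish along both paths. The derivative of $y_t$ is $c$, and that of $y_t'$ is zero.

In the demand family, affine polynomials $\dot\psi$ shift the two equations in (4) in every direction of $\mathbb R^2$. Because $H$ is differentiable and solves (4) identically in $\alpha$, the Jacobian of (4) with respect to $(v,p)$ must be invertible. The two paths have the same inputs, so $q_t^*\ne q_t^{*\prime}$. Take

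$$\dot\psi(q,p)=\big(c_0+c_1(q-q_t^*)\big)\,(q-q_t^{*\prime})^2\prod_{\tau<t}(p-p_\tau)^2 .$$

This polynomial and its gradient vanish at every earlier point of both paths and at $(q_t^{*\prime},p_t)$. By induction, all derivatives along both paths vanish except that of $y_t$. At $(q_t^*,p_t)$, the coefficient $c_0$ shifts the first equation in (4), and $c_1$ shifts the second without shifting the first. The derivative of $y_t$ therefore ranges over $\mathbb R^2$.

*Step 3: conclusion.* By (6), $\omega_t\ne\omega_t'$ implies $Y\subseteq V$. Equation (5) and Fubini's theorem show that, for almost every $\alpha$,

$$0=\mathrm E\big[1_{S_t}(\omega_t-\omega_t')^2\big]=2\,\mathrm E\big[1_{S_t}\zeta_t^2\big].\qquad\blacksquare$$

It remains to show that singular periods occur. Fix $r<n$ and call period $t$ *quiet* if $r(e_t)\le r$.

**Corollary 1.** *Suppose Assumption 1 holds, each $w_t$ has a density given $X_{t-1}$, and*

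$$L>\frac{d-n}{n-r}. \tag{7}$$

*Then the following holds for almost every $\alpha$.*

*(i) Whenever periods $1,\ldots,L$ are quiet, at least one of the periods $0,\ldots,L$ is singular and productivity is revealed in it.*

*(ii) Suppose in addition that the observables are stationary, there is a single regime sequence with quiet periods $1,\ldots,L$, and the open set of admissible shocks $u$ is connected. Then $\mathrm E[\omega_L|X_L]=\omega_L$ with probability one.*

The proof of Corollary 1 is in Appendix A. Inequality (7) says that the $n(L+1)$ observations outnumber the $d+rL$ unknowns. More states therefore call for more lags, but do not rule out invertibility.

**Example 1** (lumpy changes in demand). Let $x_t=(k_t,v_t,p_t)$, and let productivity and capital receive shocks in every period. Demand and rivals are described by $D$ unobserved variables, which may all change at once. If they stay put for $D$ consecutive periods, part (i) applies with $n=3$, $r=2$, $d=D+2$, and $L=D$. Permanent heterogeneity is the special case addressed by part (ii).

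**Example 2** (demand shocks in every period). In the decision rule family, let $y_t=(v_t,p_t,k_{t+1})$ and let $w_t$ be empty. Productivity and one demand shifter receive shocks in every period. The state may also contain any finite number of fixed effects and unobserved stocks that have no shocks of their own. Corollary 1 applies with $L=d-2$.

Small extra shocks or measurement errors do little harm to invertibility. Suppose $(\omega^\sigma,X^\sigma)$ converges in distribution to $(\omega,X)$, with $(\omega^\sigma)^2$ uniformly integrable and $\omega$ a function of $X$. Approximating that function in mean square by a bounded continuous one shows that $\mathrm E[\operatorname{Var}(\omega^\sigma|X^\sigma)]\to0$.

**Related literature.** Recovering a state from lags goes back to Takens (1981) and Aeyels (1981). Polynomial perturbations are used by Sauer, Yorke & Casdagli (1991), and Barański, Gutman & Śpiewak (2020) prove an almost sure version for deterministic dynamics. Stark et al. (2003) allow shocks but condition on their realizations. Closest in spirit are Muldoon et al. (1998), who use multivariate observations to accommodate dynamical noise, and Anderson & Deistler (2008), who show that linear systems with more outputs than inputs are generically zero-free. The idea that only active shocks count is familiar from compressed sensing (Wu & Verdú 2010).

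To my knowledge, the observable criterion in Theorem 1 is new. The theorem allows a random and unobserved number of shocks, which may usually exceed the number of observables. It also needs to perturb only the demand curve, so that the restrictions of profit maximization are retained.

## 4 Validity of the OP/LP/ACF moment condition

**Corollary 2.** *Suppose productivity is revealed on $S_{t-1}$.*

*(i) Moment condition (3) holds on $S_{t-1}$ for the true production function $f^0$ and the true law of motion $g^0$.*

*(ii) If it also holds on $S_{t-1}$ for $(f,g)$, and $\Delta=f^0-f$, then on $S_{t-1}$*

$$\mathrm E[\Delta(k_t,v_t)|z_t]=g\big(\omega_{t-1}+\Delta(k_{t-1},v_{t-1})\big)-g^0(\omega_{t-1}). \tag{8}$$

*Proof.* On $S_{t-1}$, step 1 returns $q^*_{t-1}$. The residual in (3) then equals

$$\xi_t+\varepsilon_t+\Delta(k_t,v_t)+g^0(\omega_{t-1})-g\big(\omega_{t-1}+\Delta(k_{t-1},v_{t-1})\big).$$

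The event $S_{t-1}$ is determined by $z_t$. Taking conditional expectations gives both claims. ∎

No selection bias arises even if quiet spells are more common among productive firms, since the selection is a function of the instruments. In singular periods the residual from step 1 also equals the disturbance. The correction that De Loecker & Warzynski (2012) apply to firm-level markups is therefore valid in those periods.

The right-hand side of (8) depends only on $(\omega_{t-1},k_{t-1},v_{t-1})$. A candidate $f$ is thus rejected if the instruments help forecast $\Delta(k_t,v_t)$ beyond these three variables. Persistent demand can supply this variation, which is missing in the nonidentification result of Gandhi, Navarro & Rivers (2020).

**Finding singular periods.** Consider $N$ independent and identically distributed firms. For firm $i$, let $N_i$ count the other firms whose $X_t$ is within distance $\rho_N$ of its own. Define $N_i^-$ in the same way from $X_t^-$.

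**Proposition 1.** *Suppose Assumption 1 holds, $\rho_N\to0$, and $N\rho_N^{n(t+1)}\to\infty$. Classify period $t$ of firm $i$ as singular if $N_i>\rho_N^{m-1/2}N_i^-$. The probability of misclassification converges to zero.*

The proof of Proposition 1 is in Appendix B. The rule does not use the number of states, the number of shocks, or the regimes. The regression in step 1 can be estimated by nearest neighbors, which is consistent whether or not the regressors have a density (Stone 1977).

**The Monte Carlo design of DL.** In this design, production is CES with an elasticity of substitution below one and returns to scale $\nu<1$. Productivity is stationary with normal innovations. Demand is $q_t^*=\delta_1-(1+e^{-\delta_2})p_t$, so the markup is $\mu=1+e^{\delta_2}$. The demand parameters and the input prices $(p^K,p^V)$ are permanent independent normal draws. The firm chooses $k_{t+1}$ as if productivity will stay at $\omega_t$.

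Write $f^0_k$ and $f^0_v$ for the output elasticities, and define the function of observables

$$a_t=p^V+v_t-p_t-\ln f_v^0(k_t,v_t).$$

**Proposition 2.** *In this design, let the history consist of the current and once-lagged values of $(k,v,p,p^V)$. Then invertibility holds, with*

$$q_t^*=a_t+\ln\frac{a_t-a_{t-1}}{a_t-a_{t-1}+p_t-p_{t-1}}. \tag{9}$$

*Moreover, if $f$ and $g$ are continuous, $f$ has at most linear growth, and (3) holds, then $f$ equals $f^0$ up to a constant.*

The proof of Proposition 2 is in Appendix B. The econometrician need not know (9), because step 1 estimates it nonparametrically.

**Summary.** Step 1 should include lags. Under Corollary 1(ii), enough lags make the original moment condition exact. If quiet spells are only occasional, it is exact after singular periods.

**Related literature.** Ackerberg et al. (2007) accommodate additional unobserved states by inverting additional current decisions, and Ackerberg & De Loecker (2024) condition on a statistic for rivals' behavior. Blundell & Bond (2000) avoid inversion through a linear law of motion. Hu, Huang & Sasaki (2020), Brand (2020), and Utamaru (2026) use conditionally independent measurements, and Doraszelski & Li (2025b) use a conditionally exogenous instrument. Corollary 2 relies on singular periods in place of these assumptions.

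## 5 As many shocks as observables

Suppose there are $n$ shocks and they can be solved for from $x_t$ and last period's state. Write the state as $(x_t,b_t)$, where $b_t\in\mathbb R^\ell$ is hidden. Substituting for the shocks gives a recursion

$$b_t=B(x_{t-1},x_t,b_{t-1}). \tag{10}$$

Productivity is a function of $(x_t,b_t)$. An econometrician who knew the state once would know it forever, but the initial state is unknown.

**Assumption 2.** The process $(x_t,b_t)_{t\in\mathbb Z}$ is strictly stationary and satisfies (10). Given its entire past, $x_t$ has a positive density $\phi(x_t|x_{t-1},b_{t-1})$. Moreover:

(i) $B$ is twice continuously differentiable in $b$, with first and second derivatives bounded in norm by some $K>1$.

(ii) $\phi$ is continuously differentiable in $b$, and $M_t=\sup_{|b-b_{t-1}|\le1}|\nabla_b\ln\phi(x_t|x_{t-1},b)|$ has finite mean.

(iii) $b_0$ has a density given $x_0$.

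(iv) Given $x_0$, different values of $b_0$ imply different distributions of $(x_1,x_2,\ldots)$.

Part (iv) excludes differences in the state that never affect the observables. Ergodicity is not assumed, so fixed effects are allowed.

Let $J_t=\partial B(x_{t-1},x_t,b_{t-1})/\partial b$ along the true path, and define the Lyapunov exponent

$$\Lambda=\lim_{T\to\infty}\frac1T\ln\|J_T\cdots J_1\|.$$

By Kingman's subadditive ergodic theorem, the limit exists in $[-\infty,\ln K]$. It may differ across firms.

**Theorem 2.** *Under Assumption 2, $b_t$ is a function of $(x_t,x_{t-1},\ldots)$ if and only if $\Lambda\le0$ almost surely.*

The proof of Theorem 2 is in Appendix C.

If $\Lambda\le0$, martingale convergence implies that $\operatorname{Var}(\zeta_t)\to0$ as lags are added. For Lipschitz $g^0$, the left-hand side of (3) at $(f^0,g^0)$ then converges to zero in mean square. This is the limit that DL have in mind.

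Conversely, suppose $\Pr(\Lambda>0)>0$ and the joint history of productivity and the observables determines $b_t$. Then $\operatorname{Var}(\zeta_t)$ stays bounded away from zero however many lags are used.

**Example 3** (fixed effects). If $b_t$ consists of permanent firm characteristics, then $J_t$ is the identity and $\Lambda=0$. Under Assumption 2, invertibility holds in the limit for any finite number of them, even with a single observed decision.

**Example 4** (customer base). Abstract from capital and observe only $v_t=h(\omega_t,b_t)$, with $h_\omega>0$. Let the scalar customer base follow $b_{t+1}=\kappa(b_t,q_t^*)$. Under Assumption 2 and ergodicity, productivity is revealed in the limit if and only if

$$\mathrm E\ln\left|\kappa_b-\kappa_q\frac{h_b}{h_\omega}\right|\le0.$$

Overstating today's customer base means understating productivity and output, and hence misjudging tomorrow's customer base. These mistakes explode if output strongly builds demand and the input responds weakly to productivity.

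**More shocks than observables.** Suppose the state is Markov and $(\omega_t,x_t)$ has a joint density given $s_{t-1}$. This is the case if the shocks have a density given $s_{t-1}$ and the Jacobian of $(\omega_t,x_t)$ with respect to them has rank $n+1$. Conditioning on the whole past of the state shows that, for any number of lags,

$$\operatorname{Var}(\zeta_t)\ge\mathrm E\big[\operatorname{Var}(\omega_t|s_{t-1},x_t)\big]>0 .$$

Invertibility cannot be restored by lags here, and the bias correction in DL remains relevant.

**Related literature.** In linear systems, the sign of $\Lambda$ corresponds to the eigenvalue condition of Fernández-Villaverde et al. (2007). For nonlinear recursions, Bougerol (1993) and Straumann & Mikosch (2006) give sufficient conditions based on Lipschitz constants that are uniform over the hidden state. Chan & Tong (2010) study local stability around the true path, and Sorokin (2011) exhibits failures of invertibility in particular volatility models. Theorem 2 is necessary and sufficient for the state to be a function of the history, in any dimension and including $\Lambda=0$.

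The "if" part is related to the entropy argument of Ledrappier (1986). The "only if" part uses the hyperbolic times of Pliss (1972) and Alves, Bonatti & Viana (2000).

## 6 Concluding remarks

A finding that lags predict output rejects invertibility from current observables. It leaves open invertibility from the history, which is all that the OP/LP/ACF procedure needs. Under Assumption 1 and for almost all primitives, the history reveals productivity in every singular period. Under Assumption 2, it reveals the state in the limit exactly when the Lyapunov exponent is nonpositive.

Two practical questions remain. One is how often firms experience spells that are quiet or nearly so. The other is how well step 1 can be estimated in finite samples, since the inverse can be steep, as (9) is when the price barely changes.

## Appendix

### A Fewer shocks than observables

**Omitted proofs.**

*Proof of Lemma 1.* The rank of an analytic map is locally constant outside a Lebesgue null set. By the constant rank theorem, countably many open sets $O_j$ cover almost all of $U$ such that $F$ maps $O_j$ submersively onto an embedded manifold $\mathcal M_j$. Submersions pull null sets back to null sets. Hence, on $\{Z\in O_j\}$, the law of $F(Z)$ is absolutely continuous with respect to volume on $\mathcal M_j$, and $\mathcal T$ is the tangent space $T_{F(Z)}\mathcal M_j$.

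(i) Consider a point $x\in\mathcal M_i\cap\mathcal M_j$ with $T_x\mathcal M_j\not\subseteq T_x\mathcal M_i$. Some local defining function of $\mathcal M_i$ has a nonzero derivative along $\mathcal M_j$ at $x$. Near $x$, the intersection therefore lies in a hypersurface of $\mathcal M_j$. The set of such points thus has zero volume in $\mathcal M_j$. It follows that, almost surely,

$$\mathcal T=\bigcap_{i:\,F(Z)\in\mathcal M_i}T_{F(Z)}\mathcal M_i,$$

and the right-hand side depends only on $F(Z)$.

(ii) Let $F^-$ omit the last $m$ coordinates of $F$. Refine the cover so that $F^-$ also maps $O_j$ submersively onto an embedded manifold $\mathcal M_j^-$. On $O_j$,

$$m_j:=\dim\mathcal M_j-\dim\mathcal M_j^-=\dim(\mathcal T\cap Y).$$

The projection $\mathcal M_j\to\mathcal M_j^-$ is a submersion, so the nonempty sections of $\mathcal M_j$ are $m_j$-dimensional submanifolds of $\mathbb R^m$. The union of the $\mathcal M_j$ with $m_j<m$ is therefore the required thin set.

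If $m_j=m$, then $F$ is a submersion from $O_j$ into $\mathcal M_j^-\times\mathbb R^m$. Every thin set has zero volume in this product by Fubini's theorem. It is thus reached from $O_j$ with probability zero. ∎

*Proof of Corollary 1.* (i) I claim that, for every Lebesgue null Borel set $\mathcal B$, the event $\{X_t\in\mathcal B\}$ is almost surely contained in $S_0\cup\cdots\cup S_t$.

Let $\mathcal B^-$ be the set of values of $X_t^-$ at which the section of $\mathcal B$ has positive measure. It is null, and $\mathcal B\setminus(\mathcal B^-\times\mathbb R^m)$ is thin. Hence $X_t\in\mathcal B$ implies $S_t$ or $X_t^-\in\mathcal B^-$. Since $w_t$ has a conditional density, the same argument shows that the latter event almost surely places $X_{t-1}$ in a null set. For $t=0$ it has probability zero. The claim follows by induction.

If periods $1,\ldots,L$ are quiet, $X_L$ lies in a countable union of smooth images of sets of dimension at most $d+rL<n(L+1)$. This union is null. The claim and Theorem 1 give the result.

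(ii) On a connected domain, the ranks of $\partial X_t/\partial u$ and $\partial X_t^-/\partial u$ are constant almost everywhere. By (5), each $S_t$ has probability zero or one. Part (i) gives $\Pr(S_\tau)=1$ for some $\tau\le L$. By stationarity, $(x_{L-\tau},\ldots,x_L)\in\mathcal N_\tau$ almost surely. The histories $X_L$ with this property form a thin set, so $\Pr(S_L)=1$. Theorem 1 completes the proof. ∎

### B Validity of the OP/LP/ACF moment condition

**Omitted proofs.** I use the Besicovitch differentiation theorem (Mattila 1995, Theorem 2.12). For Radon measures $\lambda$ and $\lambda'$ on a Euclidean space, the ratio $\lambda'/\lambda$ on shrinking balls has a finite limit at $\lambda$-almost every center. The limit is $d\lambda'/d\lambda$ if $\lambda'\ll\lambda$.

*Proof of Proposition 1.* Use the cover from the proof of Lemma 1(ii) with $F=X_t$. Let $\lambda$ be the law of $X_t$, and let $\lambda_j=\Pr(X_t\in\cdot\,,\,Z\in O_j)$.

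At $\lambda_j$-almost every point, the $\lambda_j$-measure of a ball of radius $\rho$, divided by $\rho^{\dim\mathcal M_j}$, has a positive and finite limit. This is Lebesgue's differentiation theorem on $\mathcal M_j$. By Besicovitch's theorem, the same is true of the $\lambda$-measure of the ball. The argument also applies to $X_t^-$ and $\mathcal M_j^-$.

Condition on a draw for firm $i$ in $O_j$. The counts $N_i$ and $N_i^-$ are binomial with diverging means. Hence $N_i/(\rho_N^{m_j}N_i^-)$ converges in probability to a positive and finite constant. The period is singular exactly if $m_j\le m-1$, so the conditional probability of misclassification tends to zero. Dominated convergence gives the result. ∎

*Proof of Proposition 2.* The first-order condition for $v_t$ is

$$p_t+q_t^*-\ln\mu+\ln f_v^0(k_t,v_t)=p^V+v_t,$$

so $a_t=q_t^*-\ln\mu$. Along the demand curve, the change in $p+q^*$ is $1/\mu$ times the change in $q^*$. Planned output is strictly increasing in $\omega_t$ given the past, so $q_t^*\ne q_{t-1}^*$ almost surely. The ratio in (9) therefore equals $\mu$.

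For identification, put $\beta=1/\mu$ and $A_I=(1-\beta)\delta_1+\ln\beta-p^I$ for $I=K,V$. The first-order conditions are

$$k-\ln f_k^0-\beta f^0=A_K+\beta\omega,\qquad v-\ln f_v^0-\beta f^0=A_V+\beta\omega. \tag{11}$$

Capital $k_t$ solves both equations at $\omega_{t-1}$. The input $v_t$ solves the second at $(k_t,\omega_t)$.

Under CES, the difference of the two equations makes the planned ratio $k-v$ affine in $A_K-A_V$. Homogeneity then makes $k_t$ affine in $\omega_{t-1}$ with slope $\beta/(1-\beta\nu)$. The left-hand side of the second equation has bounded derivatives, and its derivative in $v$ is at least $1-\nu$.

Inputs are therefore continuous in $(\beta,A_K,A_V)\in[0,1)\times\mathbb R^2$ and in productivity, with at most linear growth uniformly in $\beta$. At $\beta=0$ they are constant over time, and every $(k,v)$ arises from some $(A_K,A_V)$.

By (9), the instruments determine $(k_t,\beta,A_V,\omega_{t-1})$. These variables determine the law of $(k_t,v_t)$ given the firm's past. Both sides of (8) are thus continuous functions of $(\beta,A_K,A_V,\omega_{t-1},\omega_{t-2})$. This vector has full support in $(0,1)\times\mathbb R^4$, so (8) extends to $\beta=0$. There it reads

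$$\Delta(k,v)=g\big(\omega+\Delta(k,v)\big)-g^0(\omega)\qquad\text{for all }(\omega,k,v).$$

Substituting back into (8) gives $\mathrm E[\Delta(k_t,v_t)|z_t]=\Delta(k_{t-1},v_{t-1})$. By stationarity, $\Delta(k_t,v_t)$ and $\Delta(k_{t-1},v_{t-1})$ have the same finite second moment. They are therefore equal.

Given the past, $v_t$ has full support, so $\Delta$ does not depend on $v$. The pair $(k_{t-1},k_t)$ has full support, so $\Delta$ is constant. ∎

### C As many shocks as observables

**Omitted proofs.**

*Proof of Theorem 2.* Write $J_{j,t}=J_t\cdots J_{j+1}$, with $J_{t,t}$ the identity.

*Preliminaries.* For an integer $Q\ge1$, let $a_i^Q=Q^{-1}\ln^+\|J_{i,i+Q}\|$. Split $J_{j,t}$ into blocks of length $Q$ and two shorter end pieces. Averaging over the $Q$ possible alignments gives

$$\ln\|J_{j,t}\|\le\sum_{i=j}^{t-1}a_i^Q+2Q\ln K. \tag{12}$$

By Birkhoff's theorem, forward and backward averages of $a_i^Q$ converge to $\bar a^Q$, the expectation of $a_0^Q$ given the invariant events. By bounded convergence, $\bar a^Q\to\max(\Lambda,0)$ as $Q\to\infty$.

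Holding the observables fixed, let $b_t(b)$ solve (10) from the initial value $b$. The likelihood of $(x_1,\ldots,x_T)$ is

$$\mathcal L_T(b)=\prod_{t=1}^T\phi\big(x_t|x_{t-1},b_{t-1}(b)\big).$$

The error $d_t=b_t(b)-b_t$ satisfies

$$d_t=J_{0,t}d_0+\sum_{j=1}^tJ_{j,t}\,\varrho_j,\qquad|\varrho_j|\le K|d_{j-1}|^2. \tag{13}$$

If $|d_t|\le1$ for all $t<T$, then

$$|\ln\mathcal L_T(b)-\ln\mathcal L_T(b_0)|\le\sum_{t=1}^TM_t|d_{t-1}|. \tag{14}$$

*"If" part.* Suppose $\Lambda\le0$. By (12),

$$\Gamma_T:=\max_{0\le j\le t\le T}\|J_{j,t}\|=e^{o(T)}.$$

Fix $\gamma>0$ and let $|d_0|\le e^{-\gamma T}$. For large $T$ we have $4TK\Gamma_T^2|d_0|\le1$, and induction on (13) gives $|d_t|\le2\Gamma_T|d_0|$ for $t\le T$. Since $\sum_{t=1}^TM_t=O(T)$, the right-hand side of (14) tends to zero uniformly over these $d_0$.

Let $\pi$ be the law of $b_0$ given $(x_0,x_{-1},\ldots)$, and let $\bar{\mathcal L}_T=\int\mathcal L_T\,d\pi$. Apply Besicovitch's theorem with $\lambda=\pi$ and $\lambda'$ Lebesgue measure. It shows that small balls of radius $\rho$ around $b_0$ have $\pi$-measure at least a positive random multiple of $\rho^\ell$.

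Integrating over the ball of radius $e^{-\gamma T}$ gives $\bar{\mathcal L}_T\ge\mathcal L_T(b_0)e^{-\ell\gamma T-O(1)}$. Since $\gamma$ is arbitrary,

$$\limsup_{T\to\infty}\frac1T\ln\frac{\mathcal L_T(b_0)}{\bar{\mathcal L}_T}\le0. \tag{15}$$

The log ratio in (15) is $\sum_{t=1}^TW_t$, where $W_t$ is the log ratio of the density of $x_t$ given the past states to its density given the past observables. The sequence $W_t$ is stationary and $\mathrm E[e^{-W_t}]=1$, so its negative part is integrable. Birkhoff's theorem and (15) imply $\mathrm E[W_t]\le0$. But $W_t\ge1-e^{-W_t}$, with equality only at zero. Hence $W_t=0$.

Thus $\mathcal L_T(b_0)=\bar{\mathcal L}_T$ for every $T$. The law of the future observables given $(x_0,b_0)$ is therefore determined by $(x_0,x_{-1},\ldots)$. By Assumption 2(iv), so is $b_0$.

*"Only if" part.* Suppose $\Pr(\Lambda>0)>0$. Choose $\gamma>0$ such that $\Omega_0=\{10\gamma<\Lambda<11\gamma\}$ has positive probability. I show that, with probability bounded away from zero, there are initial states with nearly the same likelihood that lead to distinct values of $b_T$.

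*Step 1: an expanding direction.* For a uniformly drawn unit vector $\iota$ and any matrix $J$, the probability that $|J\iota|<T^{-2}\|J\|$ is $O(T^{-2})$, uniformly in $J$. By the Borel–Cantelli lemma and Fubini's theorem, we can fix $\iota$ such that $D_T=|J_{0,T}\iota|$ satisfies $T^{-1}\ln D_T\to\Lambda$ on $\Omega_0$.

Write $b_0=b^\perp+\theta\iota$ with $b^\perp$ orthogonal to $\iota$. By Assumption 2(iii), $\theta$ has a density $\pi_0$ given $(x_0,b^\perp)$.

*Step 2: good dates.* For a constant $C$, call $T$ *good* if the following hold:

- (a) $D_j\le D_Te^{-9\gamma(T-j)}$ for $0\le j\le T$.
- (b) $\|J_{j,t}\|\le Ce^{11\gamma(t-j)+\gamma(T-j)}$ and $M_j\le Ce^{\gamma(T-j)}$ for $1\le j\le t\le T$.
- (c) $0<\rho\,\pi_0(\theta)\le\int_{\theta-\rho}^{\theta+\rho}\pi_0\le4\rho\,\pi_0(\theta)$ for $0<\rho\le e^{-9\gamma T}$.

These conditions depend only on $(b_0,x_0,\ldots,x_T)$. I claim that, for some $C$ and $c>0$, infinitely many $T$ are good with probability at least $c$.

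Condition (a) holds whenever $\ln D_T-9\gamma T$ attains its running maximum. On $\Omega_0$, this maximum starts at zero, eventually exceeds $\gamma T$, and rises by at most $\ln K$ per period. Such dates therefore have lower density at least $\gamma/\ln K$. By Fatou's lemma, there is $c>0$ such that $\Omega_0$ and (a) jointly have probability at least $3c$ for infinitely many $T$.

For (b), let $C_T$ be the smallest constant that works for all $j\le t\le T$, including negative dates. Its joint distribution with $1_{\Omega_0}$ does not depend on $T$. It is also finite on $\Omega_0$. To see this, choose $Q$ with $\bar a^Q<11\gamma$. Convergence of backward averages bounds the sum in (12) by $11\gamma(t-j)+\gamma(T-j)$ plus a finite random constant. The bound on $M_j$ follows from its finite mean and the Borel–Cantelli lemma. We can thus choose $C$ with $\Pr(\Omega_0,\,C_T>C)\le c$.

The probability of (c) tends to one by Lebesgue's differentiation theorem. The claim follows.

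*Step 3: nearby paths.* Let $T$ be good, and take $d_0=h\iota/D_T$ with $|h|\le\bar h\le1/2$. Suppose inductively that $|d_j|\le2|h|e^{-9\gamma(T-j)}$ for $j<t$. By (b), the sum in (13) has norm at most

$$4CKh^2\sum_{j=1}^te^{11\gamma(t-j)-17\gamma(T-j)}\le\frac{4CK}{1-e^{-6\gamma}}\,h^2e^{-9\gamma(T-t)}.$$

Choose $\bar h$, depending only on $(C,K,\gamma)$, so that this is at most $\frac12|h|e^{-9\gamma(T-t)}$. Together with (a), this closes the induction. Since $|J_{0,T}d_0|=|h|$, it also gives $|d_T|\ge|h|/2$.

The right-hand side of (14) is at most $2C\bar h/(1-e^{-8\gamma})$. After reducing $\bar h$ if necessary, we obtain

$$|d_T|\ge|h|/2,\qquad|\ln\mathcal L_T(b_0+d_0)-\ln\mathcal L_T(b_0)|\le1. \tag{16}$$

*Step 4: no predictor is accurate.* Let $\hat b$ be any function of $(x_0,\ldots,x_T)$, and let $0<\eta<\bar h/4$. Condition on $(b^\perp,x_0,\ldots,x_T)$. The conditional law $\Pi$ of $\theta$ has density proportional to $\pi_0(\theta)\mathcal L_T(b^\perp+\theta\iota)$. Let $E$ be the set of $\theta$ for which $T$ is good and $|b_T-\hat b|\le\eta$.

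For $\theta\in E$, let $I_\theta$ be the open interval around $\theta$ of radius $\bar h/D_T$, with $D_T$ evaluated at $\theta$. By (16), every point of $E\cap I_\theta$ is within $4\eta/D_T$ of $\theta$. Condition (a) implies $1/D_T\le e^{-9\gamma T}$, so (c) and (16) yield

$$\Pi(E\cap I_\theta)\le\frac{16e^2\eta}{\bar h}\,\Pi(I_\theta).$$

Any compact subset of $E$ is covered by finitely many of these intervals with no point in more than two. Hence $\Pi(E)\le32e^2\eta/\bar h$.

Choose $\eta$ so that this bound is below $c/2$. Then, for infinitely many $T$, every predictor satisfies

$$\Pr\big(|b_T-\hat b|>\eta\big)\ge c/2. \tag{17}$$

If $b_0$ were a function of $(x_0,x_{-1},\ldots)$, it would be a limit in probability of functions of $(x_{-T},\ldots,x_0)$. By stationarity, this contradicts (17). ∎

## References

Ackerberg, D., Benkard, C. L., Berry, S. & Pakes, A. (2007), Econometric tools for analyzing market outcomes, *Handbook of Econometrics* 6A.

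Ackerberg, D., Caves, K. & Frazer, G. (2015), Identification properties of recent production function estimators, *Econometrica* 83.

Ackerberg, D. & De Loecker, J. (2024), Production function identification under imperfect competition, working paper.

Aeyels, D. (1981), Generic observability of differentiable systems, *SIAM Journal on Control and Optimization* 19.

Alves, J., Bonatti, C. & Viana, M. (2000), SRB measures for partially hyperbolic systems whose central direction is mostly expanding, *Inventiones Mathematicae* 140.

Anderson, B. & Deistler, M. (2008), Properties of zero-free transfer function matrices, *SICE Journal of Control, Measurement, and System Integration* 1.

Barański, K., Gutman, Y. & Śpiewak, A. (2020), A probabilistic Takens theorem, *Nonlinearity* 33.

Blundell, R. & Bond, S. (2000), GMM estimation with persistent panel data: An application to production functions, *Econometric Reviews* 19.

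Bougerol, P. (1993), Kalman filtering with random coefficients and contractions, *SIAM Journal on Control and Optimization* 31.

Brand, J. (2020), Estimating productivity and markups under imperfect competition, working paper.

Chan, K.-S. & Tong, H. (2010), A note on the invertibility of nonlinear ARMA models, *Journal of Statistical Planning and Inference* 140.

De Loecker, J. & Warzynski, F. (2012), Markups and firm-level export status, *American Economic Review* 102.

Doraszelski, U. & Li, L. (2025a), Production function estimation without invertibility: Imperfectly competitive environments and demand shocks, arXiv:2506.13520.

Doraszelski, U. & Li, L. (2025b), A generalized control function approach to production function estimation, arXiv:2511.21578.

Fernández-Villaverde, J., Rubio-Ramírez, J., Sargent, T. & Watson, M. (2007), ABCs (and Ds) of understanding VARs, *American Economic Review* 97.

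Gandhi, A., Navarro, S. & Rivers, D. (2020), On the identification of gross output production functions, *Journal of Political Economy* 128.

Hu, Y., Huang, G. & Sasaki, Y. (2020), Estimating production functions with robustness against errors in the proxy variables, *Journal of Econometrics* 215.

Ledrappier, F. (1986), Positivity of the exponent for stationary sequences of matrices, *Lecture Notes in Mathematics* 1186.

Levinsohn, J. & Petrin, A. (2003), Estimating production functions using inputs to control for unobservables, *Review of Economic Studies* 70.

Mattila, P. (1995), *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press.

Muldoon, M., Broomhead, D., Huke, J. & Hegger, R. (1998), Delay embedding in the presence of dynamical noise, *Dynamics and Stability of Systems* 13.

Olley, G. S. & Pakes, A. (1996), The dynamics of productivity in the telecommunications equipment industry, *Econometrica* 64.

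Pliss, V. (1972), On a conjecture of Smale, *Differentsial'nye Uravneniya* 8.

Sauer, T., Yorke, J. & Casdagli, M. (1991), Embedology, *Journal of Statistical Physics* 65.

Sorokin, A. (2011), Non-invertibility in some heteroscedastic models, arXiv preprint.

Stark, J., Broomhead, D., Davies, M. & Huke, J. (2003), Delay embeddings for forced systems. II. Stochastic forcing, *Journal of Nonlinear Science* 13.

Stone, C. (1977), Consistent nonparametric regression, *Annals of Statistics* 5.

Straumann, D. & Mikosch, T. (2006), Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: A stochastic recurrence equations approach, *Annals of Statistics* 34.

Takens, F. (1981), Detecting strange attractors in turbulence, *Lecture Notes in Mathematics* 898.

Utamaru, R. (2026), Nonparametric identification and estimation of production functions invariant to productivity dynamics, arXiv:2604.04458.

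Wu, Y. & Verdú, S. (2010), Rényi information dimension: Fundamental limits of almost lossless analog compression, *IEEE Transactions on Information Theory* 56.
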